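# Minimax Network Source Optimization with Graph-Kernel MAB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose Grab-Elim, a polynomial-time algorithm for the graph-kernel multi-armed bandit (MAB) of Toni and Frossard. In this problem, $m$ sources are placed repeatedly on an $N$-node network driven by an unknown graph filter with $K$ coefficients. Existing guarantees treat it as a linear bandit, whose optimal regret scales as $K\sqrt T$. We show that this rate can be beaten, because graph filters share their eigenvectors. With $Q$ target nodes, $u$ unobserved nodes and noise level $\sigma$, the leading term of our regret bound is

$$\sigma\sqrt T\left[\sqrt{Q\,v\,(v\wedge\ell)}+\sqrt{Q(1-Q/N)(K\wedge\ell)}\right],\qquad v=K\wedge(u+1),\quad \ell=m\log\frac{eN}{m},$$

where $\wedge$ denotes the minimum. Under full observation, $K$ is thus replaced by $\sqrt{K\wedge\ell}$, which stays bounded however large the filter degree is. We obtain the same gain on two families of graphs when only a constant fraction of the nodes is observed. Finally, we prove a matching lower bound whenever $v\le\max(\ell,N^\theta)$ for a fixed $\theta<1$. This determines the long-horizon minimax regret up to a constant factor.

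## 1 Introduction

Cooling a data center or seeding an advertising campaign requires choosing a few nodes at which to excite a network process. The process is usually unknown and has to be learned while it is being used. Toni and Frossard [1] model it as a polynomial of the graph Laplacian with $K$ coefficients. For their algorithm, Grab-UCB, they state a regret bound of order $\sigma K\sqrt{NT}$ times logarithmic factors in the horizon and in a power sum of the Laplacian eigenvalues. Each round requires maximizing a convex function over the sparse placements, which they approach by local search.

General results on linear bandits already improve this bound. The total signal on $Q$ target nodes has noise level $\sigma\sqrt Q$. Applied to this scalar, the recent algorithms of Wang [4] and Gopalan [5] have regret of order $\sigma K\sqrt{QT}$ when the reward range is comparable to the noise. Phased elimination [3] replaces $K$ by $\sqrt{K\ell}$, up to logarithms in $T$. The benchmark is therefore $\sigma\sqrt{QTK(K\wedge\ell)}$.

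This benchmark ignores two facts: the learner sees a signal on the graph, and all candidate filters are diagonal in the same basis. Our key observation is that these facts together make the reward prediction error free of the dimension. The usual price of bandit feedback is then paid only in the directions that the unobserved nodes can hide, and there are $O(u)$ of them. The table gives the resulting leading terms, in units of $\sigma\sqrt{QT}$.

| Feedback | Linear-bandit rate | Minimax rate (this paper) |
|---|---|---|
| All nodes, $Q\le N/2$ | $\sqrt{K(K\wedge\ell)}$ | $\sqrt{K\wedge\ell}$ |
| All but $u$ nodes, $Q\le N/2$ | $\sqrt{K(K\wedge\ell)}$ | $\sqrt{K\wedge\ell}+\sqrt{v(v\wedge\ell)}$ |
| Targets only, $u=N-Q$ | $\sqrt{K(K\wedge\ell)}$ | $\sqrt{v(v\wedge\ell)}$ |

When $u\ge K$, our lower bound shows that the benchmark cannot be improved on the worst graph. Our upper bound also adapts to the graph. On community graphs and on regular graphs of large degree and girth, it saves a factor $\sqrt K$ even if only the targets are observed and they cover just 20% of the nodes.

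Sec. 2 formulates the problem. Sec. 3 presents Grab-Elim and its regret bound, and Sec. 4 gives its action selection routine. Sec. 5 states the lower bound. Related work and conclusions follow in Secs. 6 and 7, and the proofs are in the appendices.

## 2 Online Source Optimization Problem

### 2.1 Problem Formulation

Let $L$ be the Laplacian of a known weighted undirected graph on $N$ nodes. The actions are

$$\mathcal A=\{h\in[0,1]^N:\|h\|_0\le m\},\qquad 1\le m\le N,$$

where $m$ is the sparsity level, called $T_0$ in [1]. For $\alpha\in\mathbb R^K$ with $K\le N$, let $g_\alpha=\sum_{i=0}^{K-1}\alpha_iL^i$. The choice $K=N$ covers every function of $L$, including the heat kernel.

In round $t$ the learner plays $h_t\in\mathcal A$ and observes

$$w_t=M(g_{\alpha_\star}h_t+\epsilon_t),\qquad \epsilon_t\sim\mathcal N(0,\sigma^2I_N).$$

The noise is independent across rounds, $\alpha_\star$ is unknown, and $M$ is a diagonal binary mask with $u$ zeros on its diagonal.

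The mean reward is the total signal $c^\top g_{\alpha_\star}h_t$ on a set $S$ of $Q\ge1$ target nodes with indicator vector $c$. Targets are observed, so $Mc=c$. The masked model of [1] is $M=\operatorname{diag}(c)$. The case $M=I$ is the feedback written in Algorithm 1 of [1] and used in its full-observability experiments.

The gap of $x$ is $\Delta(x)=\max_{h\in\mathcal A}c^\top g_{\alpha_\star}(h-x)$, and the regret is $R_T=\sum_{t\le T}\Delta(h_t)$. We let $B$ be an upper bound on the gaps over $\mathcal A$, and write $\bar Q=Q(1-Q/N)$. The letter $C$ denotes universal constants.

Let $\mathcal B=\mathcal A\cap\{0,1\}^N$. Then $\log|\mathcal B|\le\ell$ and $\log(eN)\le\ell\le N$. Both $\mathcal A$ and $\mathcal B$ have convex hull

$$\mathcal P_0=\{x\in[0,1]^N:\mathbf 1^\top x\le m\}.$$

We *round* $x\in\mathcal P_0$ by systematic sampling [14]. Place half-open intervals of lengths $x_1,\dots,x_N$ end to end and draw $U$ uniformly in $[0,1)$. Set $h_i=1$ exactly when the $i$-th interval meets $U+\mathbb Z$. Then $h\in\mathcal B$ and $\mathbb Eh=x$.

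### 2.2 Graph-Kernel MAB with Partial Observation

Define

$$Z(h)=M[h,Lh,\dots,L^{K-1}h],\qquad V(h)=Z(h)^\top Z(h),\qquad X(h)=Z(h)^\top c .$$

Thus $\alpha^\top V(h)\alpha=\|Mg_\alpha h\|^2$ and $\langle\alpha,X(h)\rangle=c^\top g_\alpha h$. Let $V_0=\frac1N\sum_iV(e_i)$. Since $\|Mgh\|^2\le N\|Mg\|_F^2$,

$$V(h)\preceq N^2V_0\qquad(h\in\mathcal B).\tag{1}$$

We may assume $V_0\succ0$. Indeed, every $\alpha\in\ker V_0$ has $Mg_\alpha=0$, so it affects neither observations nor rewards. Restricting to $(\ker V_0)^\perp$ only lowers the dimension $K$, and the upper-bound proofs use only that the filters form a linear space of functions of $L$.

The following inequality drives our improvement. For general matrices, the sum in it can be as large as $d\|z\|^2$.

**Lemma 1.** *Let $h$ be a bounded random vector. Let $g_1,\dots,g_d$ be functions of $L$ such that $\mathbb E\|\sum_ja_jg_jh\|^2\le\|a\|^2$ for all $a\in\mathbb R^d$. Then, for every $z\in\mathbb R^N$,*

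$$\sum_{j=1}^d\mathbb E(z^\top g_jh)^2\le\|z\|^2 .$$

Lemma 1 concerns the unmasked signal, so we need to measure how much of that signal the mask retains.

**Definition 1.** The mask is *$(r,\rho)$-observing*, with $0<\rho\le1$, if for every distribution of $h$ on $\mathcal B$ there is a subspace of filters of codimension at most $r$ on which

$$\mathbb E\|Mgh\|^2\ge\rho\,\mathbb E\|gh\|^2 .$$

The subspace may depend on the distribution.

**Lemma 2.**

*(a) On every graph, every mask is $(2u,1/2)$-observing.*

*(b) In an unweighted regular graph, replace each node by a clique of a common size and each edge by a complete bipartite graph. Every mask that observes at least a fraction $p$ of each clique is $(1,p)$-observing.*

*(c) Let the graph be unweighted and $D$-regular, with girth at least $4K$ and $D\ge(8m/p)^2$. Observe each node independently with probability $p$. With probability at least $1-NKe^{-pD/8}$, the mask is $(1,p/5)$-observing.*

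Both lemmas are proved in Appendix A.

## 3 Grab-Elim: Proposed Algorithm

Grab-Elim maintains nested polytopes $\mathcal P_0\supseteq\mathcal P_1\supseteq\cdots$ of fractional placements. Set

$$k=\lceil8K\log(2K)\rceil,\quad J=\lceil\log_2(1+T/k)\rceil,\quad n_j=2^{j-J}T,\quad\lambda_j=(T/n_j)^{1/4}.$$

Phase $j$ plays a list of actions fixed at the start of the phase, and then performs two steps.

*Step 1: Coefficient estimation.* Using only the rounds of phase $j$, compute

$$\bar V_j=\sum_tV(h_t),\qquad\hat\alpha_j=\bar V_j^{-1}\sum_tZ(h_t)^\top w_t .$$

*Step 2: Elimination.* The effect of an estimation error $\xi$ on reward comparisons is measured by the seminorm

$$\phi_j(\xi)=\max_{x,x'\in\mathcal P_j}\langle\xi,X(x-x')\rangle .$$

Draw $\xi_1,\dots,\xi_6$ independently from $\mathcal N(0,\sigma^2\bar V_j^{-1})$ and put $\varepsilon_j=\lambda_j\max_i\phi_j(\xi_i)$. Keep

$$\mathcal P_{j+1}=\Big\{x\in\mathcal P_j:\langle\hat\alpha_j,X(x)\rangle\ge\max_{x'\in\mathcal P_j}\langle\hat\alpha_j,X(x')\rangle-\varepsilon_j\Big\}.$$

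> **Algorithm 1: Grab-Elim**
>
> **Input:** $L,M,c,K,m,\sigma,T$. Execution stops after round $T$.
>
> 1. For $j=0,\dots,J$, play the list Grab-Design$(\mathcal P_j,n_j)$ of Sec. 4, then perform Steps 1 and 2.
> 2. In any remaining rounds, play roundings of a point of $\mathcal P_{J+1}$.

For an $(r,\rho)$-observing mask, let $v_r=K\wedge(r+1)$ and

$$\Psi=\sqrt{2Q\,v_r(v_r\wedge\ell)}+\sqrt{2\bar Q\,(K\wedge\ell)/\rho}.$$

The next lemma, proved in Appendix A, takes the place of the confidence ellipsoid of [1].

**Lemma 3.** *Let $\xi\sim\mathcal N(0,V^{-1})$ with $V\succ0$. Let $h\in\mathcal B$ be random, with arbitrary dependence on $\xi$. If $V\succeq s\,\mathbb EV(h)$ for some $s>0$, then $\mathbb E\langle\xi,X(h)\rangle\le\Psi/\sqrt s$.*

Our main result is derived in Appendix B.

**Theorem 1.** *For every graph, every $T\ge1$ and every pair $(r,\rho)$ for which the mask is $(r,\rho)$-observing, Grab-Elim satisfies*

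$$\mathbb ER_T\le C\sigma\Psi\sqrt T+CBk\log(2+T/k).$$

*In particular, for every graph and every mask, with $v=K\wedge(u+1)$,*

$$\mathbb ER_T\le C\sigma\sqrt T\left[\sqrt{Q\,v(v\wedge\ell)}+\sqrt{\bar Q\,(K\wedge\ell)}\right]+CBk\log(2+T/k).\tag{2}$$

The algorithm does not need to know $r$, $\rho$ or $B$. The bounds involve neither the eigenvalues of $L$ nor the norm of $\alpha_\star$. Three cases illustrate the gain.

- Under full observation, the leading term is $O(\sigma\sqrt{QTm\log(eN/m)})$ for an arbitrary filter. The degree enters only the term that is logarithmic in $T$.
- In the masked model of [1], $\bar Q=Qu/N$ and $uK/N\le v$. The leading term is therefore $O(\sigma\sqrt{QTv(v\wedge\ell)})$ on every graph.
- In that same model, on the graphs of Lemma 2(b) and (c), the leading term is $O(\sigma\sqrt{QT(K\wedge\ell)/p})$, although $u$ can be of order $N$.

## 4 Grab-Design: Efficient Action Selection

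For a nonempty polytope $\mathcal P\subseteq\mathcal P_0$ and a matrix $V\succ0$, define the Gaussian width

$$W(V)=\mathbb E\max_{x\in\mathcal P}\langle\xi,X(x)\rangle,\qquad\xi\sim\mathcal N(0,V^{-1}).$$

We need a list of actions with small total gap whose information matrix has small width. Grab-Design repeatedly simulates an estimation error and gives a little weight to the placement that this error favors most. It then shortens the list by leverage-score sampling [15]. No action is played during this computation.

> **Algorithm 2: Grab-Design$(\mathcal P,n)$**
>
> 1. Set $i_*=\lceil3nN^2K\log(e+nN^2)\rceil$ and $\tau=n/i_*$. Start from the actions $e_1,\dots,e_N$, each with weight $1/N$. Their information matrix is $V_0$.
> 2. For $i=0,\dots,i_*-1$, draw $\xi\sim\mathcal N(0,V_i^{-1})$ and find $x\in\arg\max_{x\in\mathcal P}\langle\xi,X(x)\rangle$. Round $x$ to $h$, append $h$ with weight $\tau$, and set $V_{i+1}=V_i+\tau V(h)$.
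> 3. Let $(h^s,\nu_s)_s$ be the resulting actions and weights. Put $p_s=\nu_s\operatorname{tr}(V_{i_*}^{-1}V(h^s))/K$.
> 4. Draw $k$ independent indices from $(p_s)$. For each draw $s$, take $\lceil\nu_s/(kp_s)\rceil$ copies of $h^s$. Return this list if its information matrix $\bar V$ satisfies $\bar V\succeq V_{i_*}/2$. Otherwise repeat this step afresh.

**Lemma 4.** *Step 4 succeeds with probability at least $1/2$. The returned list satisfies $\mathbb EW(\bar V)\le16\Psi/\sqrt n$, and its expected total gap is at most $2n\max_{\mathcal P}\Delta+(k+2)B$.*

The proof is in Appendix C.

The only optimization problems are linear programs. Over the whole horizon there are $O(TN^2K\log(eTN))$ of them, each with $N$ variables and $O(N+\log T)$ constraints. The remaining work consists of polynomially many matrix operations and random draws in expectation.

## 5 Optimality Results

**Theorem 2.** *For every $\theta\in(0,1)$ there is $\kappa_\theta>0$ with the following property. Let $N\ge8$ and $4\le K\le N$. Fix any $m$, $S$ and $M$ as in Sec. 2 such that $v=K\wedge(u+1)\le\max(\ell,N^\theta)$, and fix $\sigma,B>0$. There is a connected weighted graph such that, for all sufficiently large $T$, every policy satisfies*

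$$\mathbb ER_T\ge\kappa_\theta\,\sigma\sqrt T\left[\sqrt{Q\,v(v\wedge\ell)}+\sqrt{\bar Q\,(K\wedge\ell)}\right]$$

*for some filter of degree less than $K$ whose gaps are at most $B$.*

Hence (2) is the minimax rate. The condition on $v$ holds for all $m$, $Q$ and $u$ as soon as $K\le N^\theta$, which is the large-network regime that motivates [1].

The proof, in Appendix D, prescribes the eigenvectors of the Laplacian. For the second term, they share the target vector equally among them. For the first, each observed eigenvector is almost a multiple of one common vector, so the feedback is essentially scalar.

## 6 Related Work

Spectral bandits [6] treat nodes as arms and assume a reward that is smooth on the graph. Toni and Frossard [1] introduced the filter model with sets of sources and analyzed it with the confidence ellipsoids of [2]. We keep their model and make use of the commutativity of the filters, which those ellipsoids do not exploit.

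For scalar linear bandits, Wang [4] and Gopalan [5] obtain the log-free rate $K\sqrt T$. Wang removes the logarithm by allowing later elimination phases to fail more often, and our factors $\lambda_j$ follow the same principle. Gopalan needs only a linear optimization oracle, and tracks the decrease of a Gaussian potential along sampled actions. His argument is the closest precedent for Lemma 4, and his algorithm is cheaper per round than ours. Gaussian-width designs were developed in [7, 8]. Exploring with the law of a random maximizer also underlies the analysis of Thompson sampling in [12]. Our lower bound uses a Gaussian prior, as in [13].

Vector observations fall within linear partial monitoring [9, 10], where regret is bounded through quantities that describe how observations align with rewards. Lemmas 1–3 give sharp control of such an alignment for graph filters. In a related frequency-domain setting, Müller et al. [11] use the fact that the input power at a frequency determines the accuracy at that frequency. They estimate the peak gain of a system and allocate power freely, whereas our actions are sparse in the vertex domain and our output is masked.

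## 7 Conclusions

We determined the long-horizon minimax regret of the graph-kernel MAB on large networks and attained it with an algorithm based on linear programs. The linear-bandit rate is necessary only when the number of unobserved nodes is at least of order $K$.

Our upper bound is in expectation and uses a known horizon. The lower bound uses weighted complete graphs and does not cover the range where $v$ exceeds $\ell$ and is nearly linear in $N$. That range, and the optimal lower-order term, remain open.

## References

1. L. Toni, P. Frossard. Online network source optimization with graph-kernel MAB. arXiv:2307.03641, 2023.
2. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
3. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
4. K. Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457.
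5. A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
6. M. Valko, R. Munos, B. Kveton, T. Kocák. Spectral bandits for smooth graph functions. ICML, 2014.
7. J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. arXiv:2006.11685, 2020.
8. A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
9. J. Kirschner, T. Lattimore, A. Krause. Linear partial monitoring for sequential decision-making: algorithms, regret bounds and applications. arXiv:2302.03683, 2023.
10. F. Di Gennaro, K. Eldowa, N. Cesa-Bianchi. Instance-dependent regret bounds for nonstochastic linear partial monitoring. arXiv:2510.19158, 2025.
11. M. Müller, P. Valenzuela, A. Proutiere, C. Rojas. A stochastic multi-armed bandit approach to nonparametric $H_\infty$-norm estimation. IEEE CDC, 2017.
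12. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
13. P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. Math. Oper. Res., 2010.
14. W. Madow. On the theory of systematic sampling, II. Ann. Math. Statist., 1949.
15. D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
16. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
17. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proof of Lemmas 1–3

Throughout the appendices, $\gamma$ is a standard Gaussian vector.

**Proof of Lemma 1.** Let $H=\mathbb Ehh^\top$. Let $P_\lambda$ be the spectral projectors of $L$, and put $t_\lambda=\operatorname{tr}(P_\lambda H)=\|H^{1/2}P_\lambda\|_F^2$. Every function $g$ of $L$ satisfies

$$\mathbb E\|gh\|^2=\sum_\lambda t_\lambda g(\lambda)^2 .$$

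The hypothesis therefore says that the matrix $G$ with entries $G_{\lambda j}=\sqrt{t_\lambda}\,g_j(\lambda)$ has operator norm at most one.

Put $b_\lambda=H^{1/2}P_\lambda z/\sqrt{t_\lambda}$, with $b_\lambda=0$ when $t_\lambda=0$. Then $\|b_\lambda\|\le\|P_\lambda z\|$ and $H^{1/2}g_jz=\sum_\lambda G_{\lambda j}b_\lambda$. Since each $g_j$ is symmetric,

$$\sum_j\mathbb E(z^\top g_jh)^2=\sum_j\|H^{1/2}g_jz\|^2\le\|G\|^2\sum_\lambda\|b_\lambda\|^2\le\|z\|^2.\qquad\square$$

**Proof of Lemma 2.** (a) Fix the law of $h$, and let $\mathcal K$ be the null space of the quadratic form $g\mapsto\mathbb E\|gh\|^2$. On a complement of $\mathcal K$, choose a basis $(g_j)$ that is orthonormal for this form and diagonalizes $g\mapsto\mathbb E\|(I-M)gh\|^2$. Applying Lemma 1 with $z=e_i$ for each unobserved node $i$ gives

$$\sum_j\mathbb E\|(I-M)g_jh\|^2\le u .$$

At most $2u$ terms exceed $1/2$. The other basis elements, together with $\mathcal K$, span the required subspace.

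(b) The new graph is regular, say of degree $D$. For $i,i'$ in the same clique, $e_i-e_{i'}$ is an eigenvector of $L$ with eigenvalue $D+1$. Impose the single linear condition $g(D+1)=0$. Then $gh$ is constant on each clique, so $\|Mgh\|^2\ge p\|gh\|^2$.

(c) By regularity and the girth assumption, the entry $g_{ix}$ depends only on the distance from $i$ to $x$, and vanishes at distance $K$ or more. Impose the single condition that $g$ has zero diagonal. The columns $y_i=ge_i$ have a common squared norm $E$, and each of the $D$ branches at $i$ carries $E/D$ of it.

Every sphere of radius between $1$ and $K-1$ has at least $D$ nodes. By the Chernoff bound, with the stated probability at least a fraction $p/2$ of every such sphere is observed. On this event $\|My_i\|^2\ge pE/2$ for all $i$ and all such $g$.

Suppose that $i\ne j$ and that the supports of $y_i$ and $y_j$ meet. There is then a unique non-backtracking walk of length at most $2K-2$ from $i$ to $j$. For a node $x$ in both supports, the walk from $i$ to $x$ to $j$ along shortest paths reduces to it. So $x$ lies in the branch at $i$ toward $j$, or in the branch at $j$ toward $i$. Cauchy–Schwarz on these two sets gives

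$$\sum_x|y_i(x)y_j(x)|\le 2E/\sqrt D\le pE/(4m).$$

For $h\in\mathcal B$, it follows that $\|Mgh\|^2\ge\|h\|_0\,pE/4$ and $\|gh\|^2\le\|h\|_0\,5E/4$. $\square$

**Proof of Lemma 3.** By scaling, assume $s=1$. Take the subspace given by Definition 1 for the law of $h$, and intersect it with $\{g:g\mathbf 1=0\}$. Since $L\mathbf 1=0$, this adds one linear condition, so the intersection has codimension at most $v_r$.

Choose a $V$-orthonormal basis $(g_j)_{j\in I_0}$ of the intersection, and complete it by $(g_j)_{j\in I_1}$ to a $V$-orthonormal basis of all filters. Then $|I_1|\le v_r$ and $g_\xi=\sum_j\gamma_jg_j$.

For an index set $I$ and a fixed $x\in\mathcal B$, the variable $G_x=\sum_{j\in I}\gamma_jc^\top g_jx$ is a centered Gaussian with variance $q_I(x)=\sum_{j\in I}(c^\top g_jx)^2$. Cauchy–Schwarz gives $\mathbb EG_h\le\sqrt{|I|\,\mathbb Eq_I(h)}$. Also, for $\lambda>0$,

$$\mathbb E\,e^{\lambda G_h-\lambda^2q_I(h)/2}\le\sum_{x\in\mathcal B}\mathbb E\,e^{\lambda G_x-\lambda^2q_I(x)/2}\le e^\ell .$$

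Jensen's inequality and optimization over $\lambda$ give $\mathbb EG_h\le\sqrt{2\ell\,\mathbb Eq_I(h)}$. Thus

$$\mathbb EG_h\le\sqrt{2(|I|\wedge\ell)\,\mathbb Eq_I(h)}.\tag{3}$$

Since $Mc=c$ and $V\succeq\mathbb EV(h)$, every $j$ satisfies $\mathbb E(c^\top g_jh)^2\le Q\,\mathbb E\|Mg_jh\|^2\le Q$. Hence $\mathbb Eq_{I_1}(h)\le Qv_r$.

The filters $(\sqrt\rho\,g_j)_{j\in I_0}$ satisfy the hypothesis of Lemma 1. They annihilate $\mathbf 1$, so we may replace $c$ by $c-(Q/N)\mathbf 1$, whose squared norm is $\bar Q$. Hence $\mathbb Eq_{I_0}(h)\le\bar Q/\rho$. Adding (3) for $I_0$ and $I_1$ proves the lemma. $\square$

## Appendix B: Regret Bound Derivation

### B.1 Gaussian seminorms

We use Gaussian concentration: a $\beta$-Lipschitz function of $\gamma$ has variance at most $\beta^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2\beta^2)}$.

Let $\phi$ be a nonzero seminorm with Lipschitz constant $\beta$, and let $\bar\phi=\mathbb E\phi(\gamma)$. There is a unit vector $e$ with $\phi(z)\ge\beta|\langle e,z\rangle|$ for all $z$. Therefore $\beta\le\sqrt{\pi/2}\,\bar\phi$, and

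$$\mathbb E\phi(\gamma)^2\le(1+\pi/2)\bar\phi^2,\qquad\mathbb E\phi(\gamma)^4\le C\bar\phi^4.\tag{4}$$

For $0<t\le1/2$, the same lower bound on $\phi$ and Chebyshev's inequality give

$$\mathbb P(\phi(\gamma)\le t\bar\phi)\le\min\{t\bar\phi/\beta,\ 4\beta^2/\bar\phi^2\}\le(4t^2)^{1/3}.$$

The maximum $\phi^*$ of six independent copies thus satisfies $\mathbb P(\phi^*\le t\bar\phi)\le16t^4$. Consequently,

$$\mathbb E\phi^*\le6\bar\phi,\qquad\mathbb E(\phi^*)^{-3}\le C\bar\phi^{-3}.\tag{5}$$

### B.2 Proof of Theorem 1

Gaps are nonnegative. We may therefore bound the regret as if all phases were completed and then followed by $T$ further rounds.

Condition on the history and on the list of phase $j$. Then $\hat\alpha_j-\alpha_\star\sim\mathcal N(0,\sigma^2\bar V_j^{-1})$. So $E_j=\phi_j(\hat\alpha_j-\alpha_\star)$ and the six simulated values are independent and identically distributed. Their mean is $\bar\phi_j=2\sigma W(\bar V_j)$, with the width taken over $\mathcal P_j$. By (4) and (5), conditionally,

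$$\mathbb E[E_j+\varepsilon_j]\le7\lambda_j\bar\phi_j,\qquad
\mathbb E[E_j\mathbb 1\{E_j>\varepsilon_j\}]\le\mathbb EE_j^4\;\mathbb E\varepsilon_j^{-3}\le C\lambda_j^{-3}\bar\phi_j .$$

If $\phi_j\equiv0$, both left-hand sides vanish. Lemma 4 gives $\mathbb E\bar\phi_j\le32\sigma\Psi\lambda_j^2/\sqrt T$.

Let $b_j=\min_{\mathcal P_j}\Delta$ and $d_j=\max_{\mathcal P_j}\Delta$, so that $b_0=0$ and $d_0\le B$. If $E_j\le\varepsilon_j$, the best point of $\mathcal P_j$ survives. The empirical maximizer always survives, and its gap is at most $b_j+E_j$. Comparing any survivor with the best point of $\mathcal P_j$ bounds its gap as well. Thus

$$b_{j+1}\le b_j+E_j\mathbb 1\{E_j>\varepsilon_j\},\qquad d_{j+1}\le b_j+E_j+\varepsilon_j .$$

Since $\lambda_j=2^{(J-j)/4}$, we have $\sum_j\lambda_j^{-1}\le C$. It follows that

$$\mathbb Eb_j\le C\sigma\Psi/\sqrt T,\qquad\mathbb Ed_{j+1}\le C\sigma\Psi\lambda_j^3/\sqrt T .$$

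Now use the gap bound of Lemma 4, together with $n_0\le k$ and $n_{j+1}=2T\lambda_j^{-4}$:

$$\mathbb ER_T\le\sum_{j=0}^J\big(2n_j\mathbb Ed_j+(k+2)B\big)+T\,\mathbb Ed_{J+1}\le C\sigma\Psi\sqrt T+CBk(J+1).$$

This is the first claim. Lemma 2(a) and $v_{2u}\le2v$ give (2). $\square$

## Appendix C: Details on Grab-Design

We prove Lemma 4. Let $\psi(\xi)=\max_{x\in\mathcal P}\langle\xi,X(x)\rangle$. Then $\phi(\xi)=\psi(\xi)+\psi(-\xi)$ is a seminorm, and $W(V)=\frac12\mathbb E\phi(V^{-1/2}\gamma)$. The function $W$ is homogeneous of degree $-1/2$, and by Jensen's inequality it is nonincreasing in the semidefinite order. If $\phi\equiv0$ the width bound is trivial, so in C.1–C.3 we assume $W>0$.

### C.1 A concave potential

We claim that $\log W(V)+3\log\det V$ is concave. After a change of basis, it suffices to check the second derivative at $V=I$ in a symmetric direction $D$. We have

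$$W(I+tD)=\tfrac12\det(I+tD)^{1/2}\,\mathbb E\big[\phi(\gamma)e^{-t\gamma^\top D\gamma/2}\big].$$

The second derivative of its logarithm at $t=0$ is

$$-\tfrac12\operatorname{tr}D^2+\tfrac14\operatorname{Var}_\phi(\gamma^\top D\gamma),$$

where the variance is taken under the Gaussian law reweighted by $\phi/\mathbb E\phi$. Moreover,

$$\mathbb E(\gamma^\top D\gamma-\operatorname{tr}D)^4=12(\operatorname{tr}D^2)^2+48\operatorname{tr}D^4\le60(\operatorname{tr}D^2)^2 .$$

By Cauchy–Schwarz and (4), the variance is at most $\sqrt{60(1+\pi/2)}\operatorname{tr}D^2\le14\operatorname{tr}D^2$. The second derivative of $\log W$ is thus at most $3\operatorname{tr}D^2$, while that of $\log\det$ equals $-\operatorname{tr}D^2$. This proves the claim.

### C.2 One iteration

Condition on the first $i$ iterations and change basis so that $V_i=I$. Write $W_i=W(V_i)$. The iteration draws $\gamma$ and then an action $h$ with $\mathbb E[X(h)\mid\gamma]=\nabla\psi(\gamma)$ almost surely. Gaussian integration by parts gives

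$$\Gamma:=\mathbb E[\nabla\psi(\gamma)\gamma^\top]=\mathbb E[\psi(\gamma)(\gamma\gamma^\top-I)].$$

This matrix is the Hessian at zero of the convex function $z\mapsto\mathbb E\psi(z+\gamma)$, so $\Gamma\succeq0$. Homogeneity of $\psi$ gives $\operatorname{tr}\Gamma=W_i$. Differentiating the Gaussian density shows that the derivative of $W$ at $I$ in direction $D$ is $-\frac12\operatorname{tr}(\Gamma D)$.

Put $D=V(h)$, $\bar D=\mathbb ED$ and $\Sigma=(I+s\bar D)^{-1}$ for $s>0$. With an independent standard Gaussian $\gamma'$, the vector $\xi=\Sigma\gamma+(\Sigma-\Sigma^2)^{1/2}\gamma'$ has covariance $\Sigma$. Lemma 3 gives

$$\operatorname{tr}(\Gamma\Sigma)=\mathbb E\langle\xi,X(h)\rangle\le\Psi/\sqrt s .$$

Since $I-\Sigma\preceq s\bar D$, we obtain $W_i\le\Psi/\sqrt s+s\operatorname{tr}(\Gamma\bar D)$. Take $s=4\Psi^2/W_i^2$ and define $a=\operatorname{tr}(\Gamma D)/(2W_i)$. By (1), $D\preceq N^2I$. Hence

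$$\mathbb Ea\ge\frac{W_i^2}{16\Psi^2},\qquad0\le a\le N^2/2.\tag{6}$$

Concavity and the inequality $x-\log(1+x)\le x\log(1+x)$ for $x\ge0$ yield

$$\log\frac{W_{i+1}}{W_i}\le-\tau a+3\big(\tau\operatorname{tr}D-\log\det(I+\tau D)\big)\le-\tau a+3\tau N^2\log\frac{\det V_{i+1}}{\det V_i}.\tag{7}$$

### C.3 The final width

Let $Y_i=W_i(\det V_i/\det V_0)^{-3\tau N^2}$. We have $V_0\preceq V_i\preceq(1+nN^2)V_0$. The choice of $\tau$ therefore ensures $W_i/e\le Y_i\le W_i$ and $\tau a\le1$.

By (7), $Y_{i+1}\le Y_ie^{-\tau a}\le Y_i(1-\tau a/2)$. By (6) and Jensen's inequality, $y_i=\mathbb EY_i$ satisfies

$$y_{i+1}\le y_i-\frac{\tau y_i^3}{32\Psi^2},\qquad\text{and hence}\qquad y_{i+1}^{-2}\ge y_i^{-2}+\frac{\tau}{16\Psi^2}.$$

Summing gives $\mathbb EW(V_{i_*})\le4e\Psi/\sqrt n$. Since $\bar V\succeq V_{i_*}/2$ and $4e\sqrt2<16$, the width bound follows.

### C.4 The returned list

The matrix Chernoff inequality [16] states the following. If independent positive semidefinite $K\times K$ matrices have norms at most $R$ and their sum has mean $I$, then the sum dominates $I/2$ with probability at least $1-Ke^{-1/(8R)}$.

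In Step 4, each matrix $\frac{\nu_s}{kp_s}V_{i_*}^{-1/2}V(h^s)V_{i_*}^{-1/2}$ has trace $K/k$, and the sum over the $k$ draws has mean $I$. Rounding the weights up only increases the sum. The success probability is therefore at least $1-Ke^{-k/(8K)}\ge1/2$.

Before the weights are rounded up, the weighted total gap of one attempt has conditional mean at most $\sum_s\nu_s\Delta(h^s)$. Conditioning on success at most doubles this mean, and rounding up adds at most $kB$. Finally, $\Delta$ is affine and systematic sampling is unbiased, so

$$\mathbb E\sum_s\nu_s\Delta(h^s)\le B+n\max_{\mathcal P}\Delta .$$

This completes the proof of Lemma 4. $\square$

## Appendix D: Lower Bound Derivation

In this appendix, $n=\lfloor N/8\rfloor\ge N/16$, $m'=m\wedge n$ and $\zeta=(1-\sqrt\theta)/3$. The letter $\kappa$ denotes positive constants that depend at most on $\theta$.

### D.1 A hard estimation problem

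Let $\|y\|_{(m')}$ be the sum of the $m'$ largest absolute entries of $y$. For $A\in\mathbb R^{n\times d}$, define

$$|z|_A=\|Az\|_{(m')},\qquad\omega=\mathbb E|\gamma|_A,\qquad\varrho=\max_{\|z\|=1}|z|_A .$$

**Lemma 5.** *There is $\delta=\delta(\theta)>0$ such that, for every integer $1\le d\le\max(\ell,N^\theta)$, some $A\ne0$ has both properties below.*

*(i) $\omega\ge\kappa\varrho\sqrt{d\wedge\ell}$.*

*(ii) Observe $\gamma\sim\mathcal N(0,I_d)$ through a fixed number of measurements $D_t\gamma$, each with independent standard Gaussian noise and with $D_t$ chosen adaptively. If $\mathbb P(\sum_t\|D_t\|_F^2>\delta d)\le\delta/N$, then the posterior mean $\mu$ satisfies $\mathbb E|\mu|_A\le(1-\zeta)\omega$.*

**Proof.** Put $G_t=I-(I+\sum_{s\le t}D_s^\top D_s)^{-1}$. Given the past and $D_t$, the increment of the posterior mean is $\mathcal N(0,G_t-G_{t-1})$. The final matrix $G$ satisfies $0\preceq G\preceq I$ and $\operatorname{tr}G\le\sum_t\|D_t\|_F^2$.

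Draw $A$ with independent $\mathcal N(0,1/d)$ entries. Let $\omega_0$ be the mean of $\|\cdot\|_{(m')}$ at a standard Gaussian vector in $\mathbb R^n$. Splitting the coordinates into $m'$ blocks and taking the largest absolute entry of each gives

$$\omega_0\ge\kappa m'\sqrt{\log(e\lfloor n/m'\rfloor)}\ge\kappa\sqrt{m'\ell}.$$

We have $\mathbb E_A\omega=\omega_0\,\mathbb E\|\gamma\|/\sqrt d\ge\omega_0/2$.

Chevet's inequality [17, Sec. 8.7] bounds the expected supremum of a standard Gaussian bilinear form over two sets by $C(w_1r_2+w_2r_1)$, where $w_i$ and $r_i$ are their Gaussian widths and radii. Apply it to the unit sphere and the $m'$-sparse vectors in $\{0,\pm1\}^n$. This gives

$$\mathbb E_A\varrho\le C(\omega_0/\sqrt d+\sqrt{m'})\le C\omega_0/\sqrt{d\wedge\ell}.\tag{8}$$

We distinguish two cases, using a large constant $C_0=C_0(\theta)$ that is fixed in the second case.

*Case $d\le C_0\ell$.* Comparing $\mathbb E_A\omega$ with (8) gives a nonzero $A$ satisfying (i). Also $\mathbb E\|\mu\|^2=\mathbb E\operatorname{tr}G\le2\delta d$. Hence

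$$\mathbb E|\mu|_A\le\varrho\sqrt{2\delta d}\le\omega\sqrt{2\delta C_0}/\kappa,$$

which proves (ii) for small $\delta$.

*Case $d>C_0\ell$.* Now $d\le N^\theta$, $m<d$ and $\log N\le d/C_0$. For large $C_0$ we have $d\le n$, so $m'=m$. Below, $o(1)$ tends to zero uniformly as $C_0\to\infty$. In particular, $N/m\ge d^{1/\theta-1}\to\infty$.

The maximum of $b$ independent standard Gaussians has mean asymptotic to $\sqrt{2\log b}$. The block argument therefore gives

$$\omega_0\ge(1-o(1))\Lambda,\qquad\Lambda=m\sqrt{2\log(N/m)}.$$

The following three statements hold with probability $1-o(1)$.

1. We have $\omega\ge(1-o(1))\omega_0$. Indeed, $\mathbb E_A\omega=(1-o(1))\omega_0\to\infty$. Moreover, $\omega$ is $\sqrt m$-Lipschitz in $A$ for the Frobenius norm, so its variance is at most $m/d\le1$.

2. Every row $A_i$ has norm at most $1+o(1)$. This follows from Gaussian concentration and $n\le e^{d/C_0}$.

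3. For every $0\preceq G\preceq I$ with $\operatorname{tr}G\le\zeta^2d/9$, fewer than $d$ rows have $A_i^\top GA_i>\zeta^2$. To see this, fix a set $R$ of $d$ rows and let $f_R=\sup_G\|A_RG^{1/2}\|_F$, with the supremum over these $G$. This function is 1-Lipschitz in $A$. The standard bound $\mathbb E\|A_R\|\le2$ [17, Sec. 7.3] gives $\mathbb Ef_R\le2\zeta\sqrt d/3$. Thus $\mathbb P(f_R>\zeta\sqrt d)\le e^{-\zeta^2d^2/18}$. A union bound over at most $n^d\le e^{d^2/C_0}$ sets proves the statement.

By Markov's inequality, we can fix $A$ with these three properties and with $\varrho\le2\mathbb E_A\varrho$. Then (8) gives (i).

For (ii), take $\delta\le\zeta^2/9$. We first record a maximal inequality. Suppose that a random vector $y$ vanishes outside a random set $R$, and that

$$\mathbb E[\mathbb 1\{i\in R\}e^{\lambda y_i}]\le\mathbb P(i\in R)\,e^{\lambda^2s^2/2}\quad\text{for all }i\text{ and all real }\lambda .$$

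For $\lambda>0$, convexity gives $e^{\lambda\|y\|_{(m)}/m}\le1+\frac1m\sum_{i\in R}e^{\lambda|y_i|}$. Taking expectations, applying Jensen's inequality and optimizing over $\lambda$, we get

$$\mathbb E\|y\|_{(m)}\le ms\sqrt{2\log(1+2\mathbb E|R|/m)}.\tag{9}$$

Write $A\mu=y'+y''$, where $y'_i$ collects the martingale increments at those times $t$ for which $A_i^\top G_tA_i\le\zeta^2$. This condition is known before the $t$-th observation. The total conditional variance of $y_i'$ is at most $\zeta^2$, so (9) applies to $y'$ with $R=\{1,\dots,n\}$ and $s=\zeta$.

The vector $y''$ vanishes outside $R=\{i:A_i^\top GA_i>\zeta^2\}$. Conditioning on the first time at which row $i$ crosses the threshold shows that (9) applies to $y''$ with $s=\max_i\|A_i\|$. By property 3, $\mathbb E|R|\le d-1+n\delta/N\le d$. Since $d/m\le(N/m)^\theta$,

$$\mathbb E|\mu|_A\le(\zeta+\sqrt\theta+o(1))\Lambda=(1-2\zeta+o(1))\Lambda\le(1-\zeta)\omega$$

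once $C_0$ is large enough. $\square$

### D.2 Construction of the graph

Assume $Q<N$. Let $d$ be a positive integer with $d\le K-3$, $d\le N/4$ and $d\le\max(\ell,N^\theta)$, and take $A$ from Lemma 5. We give two constructions, I and II. Construction II also requires $d\le u$, and begins by fixing a set $U_0$ of $d$ unobserved nodes.

Choose a set $\mathcal C$ of $2n$ nodes inside the larger of $S$ and $S^c$, avoiding $U_0$ in construction II. This is possible because $2n\le N/4$. Then $S'=S\setminus\mathcal C$ has at least $Q/2$ nodes, and $S^c\setminus\mathcal C$ has at least $(N-Q)/2$.

Next choose a $d$-dimensional space $\mathcal E$ of zero-sum vectors that vanish on $\mathcal C$. Let $q$ be the projection of $c$ onto $\mathcal E$.

- **Construction I.** Let $\mathcal E$ contain the projection of $c$ onto the space of all zero-sum vectors vanishing on $\mathcal C$. Then
$$\|q\|^2=\frac{|S'|\,|S^c\setminus\mathcal C|}{|S'|+|S^c\setminus\mathcal C|}\ge\bar Q/2 .$$

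- **Construction II.** Let $\mathcal E=\operatorname{span}\{e_i-\mathbf 1_{S'}/|S'|:i\in U_0\}$. Then $q\ne0$, and every $y\in\mathcal E$ satisfies
$$\|My\|^2=(c^\top y)^2/|S'|\le2(c^\top y)^2/Q .$$

Let $F\in\mathbb R^{N\times d}$ have the rows of $A$ and $-A$ on $\mathcal C$, and zero rows elsewhere. Its columns are orthogonal to $\mathbf 1$, $\mathbf 1_{\mathcal C}$ and $c$. Moreover,

$$\max_{h\in\mathcal A}\langle z,F^\top h\rangle=|z|_A,\qquad\|F^\top h\|\le\varrho\quad(h\in\mathcal A),$$

and the maximum is attained by an action supported on $\mathcal C$.

Fix $\eta>0$ with $\eta^2\|F\|^2\le1/2$. Put $Y=O(I-\eta^2F^\top F)^{1/2}$, where the columns of $O$ are an orthonormal basis of $\mathcal E$. Choose this basis so that $O^\top c$ is a positive multiple of $(I-\eta^2F^\top F)^{-1/2}\mathbf 1$. The columns $f_1,\dots,f_d$ of $Y+\eta F$ are then orthonormal, and

$$c^\top f_j=a\quad\text{for all }j,\qquad\text{where } a>0\text{ and } a^2\ge\|q\|^2/(2d).$$

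Let $\chi=\max_j\|Mf_j\|$. In construction I, $\chi\le1$. In construction II, $\chi^2\le2a^2/Q+\eta^2\|F\|^2$, and we take $\eta$ small enough that this is at most $4a^2/Q$. Thus

$$\frac a\chi\ge\frac12\sqrt{\bar Q/d}\quad\text{in I},\qquad\frac a\chi\ge\frac12\sqrt Q\quad\text{in II}.\tag{10}$$

Put $f_0=\mathbf 1_{\mathcal C}-(2n/N)\mathbf 1$. The vectors $\mathbf 1,f_0,f_1,\dots,f_d$ are orthogonal. Define a symmetric matrix $L$ with $L\mathbf 1=0$ by assigning distinct eigenvalues close to $1$ to $f_0,\dots,f_d$ and to the remaining orthogonal complement.

This matrix is close to $I-\mathbf 1\mathbf 1^\top/N$, so its off-diagonal entries are negative. It is therefore the Laplacian of a weighted complete graph. It has at most $d+3\le K$ distinct eigenvalues, so by interpolation each of its spectral projectors is a polynomial in $L$ of degree less than $K$.

### D.3 Regret on this graph

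Let $b=B/(2m)$. Both $c^\top\mathbf 1$ and $c^\top f_0$ are nonzero. Hence some linear combination $g_0$ of $\mathbf 1\mathbf 1^\top$ and $f_0f_0^\top$ satisfies $g_0c=-b(\mathbf 1-\mathbf 1_{\mathcal C})$. Draw the unknown filter as

$$g=g_0+\beta\sum_{j=1}^d\gamma_jf_jf_j^\top,\qquad\beta=\frac{\sigma\sqrt{\delta d/T}}{2\chi\eta\varrho}.$$

Below, $O(\cdot)$ refers to $T\to\infty$ and is uniform over policies.

Let $s_t=\sum_{i\notin\mathcal C}h_{t,i}$, so that $\|Y^\top h_t\|^2\le s_t$. The mean reward in round $t$ is

$$-bs_t+\beta a\langle\gamma,\eta F^\top h_t+Y^\top h_t\rangle,$$

and the optimal mean reward is at least $\beta a\eta|\gamma|_A$.

Let $\mu_{t-1}$ be the posterior mean of $\gamma$ before round $t$. We have $\mathbb E\|\mu_{t-1}\|^2\le d$ and

$$\beta a\|\mu_{t-1}\|\sqrt{s_t}\le\frac b2s_t+\frac{\beta^2a^2}{2b}\|\mu_{t-1}\|^2 .$$

Since $T\beta^2=O(1)$, the Bayes regret is at least

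$$\beta a\eta\sum_{t=1}^T\big(\omega-\mathbb E|\mu_{t-1}|_A\big)+\frac b2\,\mathbb E\sum_{t=1}^Ts_t-O(1).\tag{11}$$

Each term in the first sum is nonnegative by Jensen's inequality. If $\mathbb E\sum_ts_t\ge T^{3/4}$, then (11) exceeds any fixed multiple of $\sqrt T$ for large $T$. So assume the opposite.

After subtracting $Mg_0h_t$ and dividing by $\sigma$, the observed coordinates form a measurement of $\gamma$ as in Lemma 5, with

$$\|D_t\|_F^2\le2(\beta\chi/\sigma)^2(\eta^2\varrho^2+s_t).$$

Thus $\sum_t\|D_t\|_F^2\le\delta d/2+O(1/T)\sum_ts_t$. By Markov's inequality, this exceeds $\delta d$ with probability $O(T^{-1/4})$. For large $T$, Lemma 5 therefore applies to every $\mu_{t-1}$, and (11) is at least

$$\zeta T\beta a\eta\omega-O(1)\ge\kappa\sigma\frac a\chi\sqrt{Td(d\wedge\ell)}.\tag{12}$$

All gaps are at most $B/2+2\beta a\sqrt m\,\|\gamma\|$. They can exceed $B$ only when $\|\gamma\|$ exceeds a fixed multiple of $\sqrt T$, and the contribution of that event to the Bayes regret tends to zero. So the bound in (12), with a smaller $\kappa$, holds for some filter whose gaps are at most $B$.

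### D.4 Proof of Theorem 2

It suffices to obtain each of the two terms separately and to use the graph for the larger one.

*Second term.* It vanishes if $Q=N$. Otherwise use construction I with

$$d=\min\{K-3,\lfloor N/4\rfloor,\lfloor\ell\rfloor\}\ge(K\wedge\ell)/8 .$$

By (10) and (12), the regret is at least $\kappa\sigma\sqrt{T\bar Q(K\wedge\ell)}$.

*First term, $u\ge1$.* Here $Q<N$. Use construction II with $d=\min\{K-3,\lfloor N/4\rfloor,u\}$, so that $v/8\le d\le v$. By (10) and (12), the regret is at least $\kappa\sigma\sqrt{TQv(v\wedge\ell)}$.

*First term, $u=0$.* The term equals $\sigma\sqrt{QT}$. If $Q\le N/2$, it is at most $\sqrt2$ times the second term. If $Q>N/2$, take the unweighted complete graph and the two filters

$$g_\pm=\pm\beta\,\mathbf 1\mathbf 1^\top/N,\qquad\beta=\frac{\sigma\sqrt{N/T}}{2m}.$$

They have degree one in $L$, and their gaps are at most $B$ for large $T$. The Kullback–Leibler divergence between the two laws of the history is at most $2T\beta^2m^2/(N\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

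Let $\pi=\frac1{mT}\sum_t\mathbf 1^\top h_t\in[0,1]$. The two expected regrets sum to

$$\frac{\beta QmT}{N}\big(\mathbb E_+[1-\pi]+\mathbb E_-[\pi]\big)\ge\frac{\beta QmT}{2N}\ge\frac{\sigma\sqrt{QT}}8 .$$

One of them is therefore at least $\sigma\sqrt{QT}/16$. $\square$
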